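\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{A short proof of the prediction bound for\\ combined offline and online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Guo bounded the prediction error of a two-stage method that fits a nonlinear model to dependent historical data and then tracks drifting parameters with a meta-LMS algorithm. We give a short, self-contained proof of their theorem, under the same assumptions and with explicit constants. For the offline phase, an elementary supermartingale replaces Samson's concentration inequality, and one exponential moment bound on one net replaces both the localized lower-isometry argument and the offset-complexity estimate. For the online phase, completing a square bounds the prediction error directly. The same proof halves the dependence exponents and lowers the coefficient of the disturbance term.
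\end{abstract}

\section{Introduction}
\subsection{Background}
A model trained on historical trajectories meets two difficulties when it is deployed: the regressors may follow a different law, and some of the system parameters may drift. A natural remedy is to learn the nonlinear features offline and to adjust their linear coefficients online. Li and Guo \cite{LG} analyzed such a method for dependent, nonstationary data, with no excitation condition. Their main theorem \cite[Theorem 3.9]{LG} bounds the average prediction error by the sum of a mismatch term, an optimization term and an estimation term.

Most of their proof concerns the offline phase, and follows the approach of Ziemann and Tu \cite{ZT} and Stamouli, Ziemann and Pappas \cite{SZP}. It starts from an inequality of Samson \cite{Samson}, which rests on coupling and transportation-cost inequalities. The model class is enlarged to its star hull, and a sphere of critical radius in that hull is covered. A lower-isometry estimate is proved on the sphere and extended by rescaling. A second covering then controls a martingale offset complexity (see \cite{LRS,ZSM}). Later work treats other online predictors (e.g., \cite{JZG}), but we know of no other proof of the two-stage theorem.

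In this paper we prove the theorem from first principles. The tools are conditional expectation, the Jensen and Cauchy--Schwarz inequalities, and a volume count in $\R^n$. References are given for attribution only, and no proof relies on them.

\subsection{Contributions}
The argument differs from that of \cite{LG} in three respects.

\textbf{(i) Dependent data.} Let $S$ be a sum of $[0,1]$-valued functions of the successive regressors, and let $K$ bound the squared norm of their dependency matrix. All that we need about dependence is
\begin{equation}\label{key}
\E e^{-S/K}\le e^{-\E S/(2K)} .
\end{equation}
We prove this in a few lines by multiplying the usual exponential process by a bounded weight (Lemma \ref{tail}). The weight is built from the corrector used in Gordin's martingale approximation \cite{Gordin} and in Kushner's perturbed Lyapunov functions \cite{Kushner}. We have not found this proof of \eqref{key} in the literature.

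\textbf{(ii) Offline-learning phase.} By Cauchy--Schwarz, \eqref{key} gives an exponential moment bound that compares the population error directly with the excess training loss. A maximum over a net of the parameter set then suffices. This route to fast rates is familiar in statistical learning (e.g., \cite{Zhang}). The closest instance is due to Alquier and Wintenberger \cite{AW}, who obtain such a bound from Samson's inequality for bounded stationary $\phi$-mixing series. Distribution shift is handled by the same change of measure as in \cite{LG}.

\textbf{(iii) Online-adaptation phase.} We keep the Lyapunov function of \cite{LG}, but bound its decrease by the observed prediction error itself, so that this error never has to be split into parts. This idea comes from the worst-case analysis of LMS by Cesa-Bianchi, Long and Warmuth \cite{CLW}, extended to drifting targets by Herbster and Warmuth \cite{HW}. The aggregation step is the standard one \cite[Section 3.3]{CL}, as in \cite{LG}.

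Section \ref{sec2} gives the setting and Section \ref{sec3} the results. Section \ref{sec4} derives the prediction theorems from a Generalization Lemma, and Section \ref{sec5} concludes. That lemma is proved in Appendix \ref{appA}. Appendix \ref{appB} proves two corollaries that the main theorem does not need.

\section{Problem Formulation}\label{sec2}
The model, the assumptions and the algorithm are those of \cite{LG}.

\subsection{Notation}
We write $x^\tau$ for the transpose, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $D(P\|Q)\in[0,\infty]$ for the Kullback--Leibler divergence. The Euclidean projection onto a closed convex set $\mathcal D$ is $\Pi_{\mathcal D}$. All functions are assumed measurable.

\begin{definition}\label{dep}
Let $Z_0,\dots,Z_{T-1}$ have joint law $P$. The dependency matrix $\Gamma(P)$ is upper triangular with unit diagonal, and for $t<s$,
\[
\Gamma_{ts}\triangleq\Big(2\sup_{\mathcal A,\mathcal B}|P(\mathcal B\mid\mathcal A)-P(\mathcal B)|\Big)^{1/2},
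\]
where $\mathcal A\in\sigma\{Z_0,\dots,Z_t\}$ has positive probability and $\mathcal B\in\sigma\{Z_s,\dots,Z_{T-1}\}$.
\end{definition}

Put $\kappa(P)\triangleq\max_t\sum_s\Gamma_{ts}^2$. The norm of a row is at most the operator norm, so
\begin{equation}\label{row}
1\le\kappa(P)\le\|\Gamma(P)\|^2 .
\end{equation}

\subsection{Offline-learning phase}
The training data are $N_1$ trajectories of the source system
\[
\hat y_{t+1,i}=f_t(\alpha^*,\hat x_{t,i})+v_{t+1,i}\in\R^q,\qquad 0\le t<T,\quad 1\le i\le N_1 .
\]
The known environmental parameter $\beta_0(t)$ of \cite{LG} is absorbed into $f_t$. The unknown $\alpha^*$ lies in a compact set $\M\subset\R^n$ of diameter $2R_\M$. Let $P_{T,i}$ be the law of $\hat x_{0:T-1,i}=(\hat x_{0,i},\dots,\hat x_{T-1,i})$, and let $P_T'$ be the law of the new regressors $x_{0:T-1}$.

\begin{assumption}\label{a1}
The pairs $(\hat x_{0:T-1,i},v_{1:T,i})$ are independent across $i$.
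\end{assumption}
\begin{assumption}\label{a2}
For some $b_1,b_1'>0$ and $b_2,b_2'\in[0,1)$, we have $\|\Gamma(P_{T,i})\|^2\le b_1T^{b_2}$ for every $i$, and $\|\Gamma(P_T')\|^2\le b_1'T^{b_2'}$.
\end{assumption}
\begin{assumption}\label{a3}
Each map $\alpha\mapsto f_t(\alpha,x)$ is $L$-Lipschitz on $\M$.
\end{assumption}
\begin{assumption}\label{a4}
With $\mathcal F_{t,i}\triangleq\sigma\{\hat x_{0:t,i},v_{1:t,i}\}$, we have
$\E[e^{\langle\xi,v_{t+1,i}\rangle}\mid\mathcal F_{t,i}]\le e^{\sigma_v^2\|\xi\|^2/2}$ for all $\xi\in\R^q$.
\end{assumption}
\begin{assumption}\label{a5}
The estimate $\hat\alpha\in\M$, computed from the training data, minimizes
$\frac1{N_1T}\sum_{i,t}\|\hat y_{t+1,i}-f_t(\alpha,\hat x_{t,i})\|^2$ over $\M$ to within $\varepsilon^*\ge0$.
\end{assumption}

Unless otherwise indicated, sums over $t$ run from $0$ to $T-1$. For deterministic $\alpha\in\M$, let $h_t(\alpha,x)\triangleq f_t(\alpha,x)-f_t(\alpha^*,x)$. The generalization error and the distribution shift are
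\[
G(\alpha)\triangleq\frac1T\sum_t\E\|h_t(\alpha,x_t)\|^2,\qquad
D_T\triangleq\frac1{N_1}\sum_iD(P_{T,i}\|P_T').
\]
When the training regressors have a common law $P_T$, as in the statements of \cite{LG}, $D_T=D(P_T\|P_T')$.

\subsection{Online-adaptation phase}\label{online}
Now let $q=1$ and $f_t(\alpha,x)=\beta_t^{0\tau}\phi_t(\alpha,x)$ with $\beta_t^0$ known. The target system is
\[
y_{t+1}=\beta_t^\tau\phi_t(\alpha^*,x_t)+w_{t+1},\qquad
|\beta_t^\tau\phi_t(\alpha^*,x_t)|\le M_f,\quad |w_{t+1}|\le W_{\max}.
\]
The vectors $\beta_t$ are deterministic and unknown, and $x_{0:T-1}$ is independent of the offline phase. The disturbance is otherwise arbitrary. Write $\varphi_t\triangleq\phi_t(\hat\alpha,x_t)$.

\begin{assumption}\label{a6}
For all $t\ge0$, $\|\varphi_t\|\le A$ and $\|\beta_t\|\le B$.
\end{assumption}

With $\varepsilon_t\triangleq\beta_t^\tau(\phi_t(\alpha^*,x_t)-\varphi_t)$, the system reads $y_{t+1}=\beta_t^\tau\varphi_t+\varepsilon_t+w_{t+1}$. Fix any $L_1\ge0$ and $L_0(t)\ge0$ satisfying the bridging inequality
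$\E\varepsilon_t^2\le L_1\E h_t(\hat\alpha,x_t)^2+L_0(t)$.
By independence of $\hat\alpha$ and $x_{0:T-1}$,
\begin{equation}\label{bridge}
\frac1T\sum_t\E\varepsilon_t^2\le L_1\E G(\hat\alpha)+L_{0,T},\qquad L_{0,T}\triangleq\frac1T\sum_tL_0(t).
\end{equation}

\begin{algorithm}[Meta-LMS prediction \cite{LG}]\label{alg}
Choose $\gamma\in(0,1)$ and
\begin{equation}\label{design}
d>\frac{A^2}{(1-\gamma)^2},\qquad 0<\lambda<\frac1{2(M_f+AB+W_{\max})^2}.
\end{equation}
For $1\le j\le N_2$, fix initial values $\hat\beta_{0,j}\in\mathcal D\triangleq\{\beta:\|\beta\|\le B\}$ and positive weights $\pi_{0,j}$ of sum one. Given $\varphi_0$, choose $m_0$ with $\|\varphi_0\|\le m_0\le A/(1-\gamma)$. At time $t$, predict
$y^{\rm pred}_{t+1}=\sum_j\pi_{t,j}\hat\beta_{t,j}^\tau\varphi_t$. Then observe the errors $r_{t,j}\triangleq y_{t+1}-\hat\beta_{t,j}^\tau\varphi_t$ and set
\[
\pi_{t+1,j}=\frac{\pi_{t,j}e^{-\lambda r_{t,j}^2}}{\sum_l\pi_{t,l}e^{-\lambda r_{t,l}^2}},\qquad
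\hat\beta_{t+1,j}=\Pi_{\mathcal D}\Big(\hat\beta_{t,j}+\frac{\varphi_tr_{t,j}}{d+m_t^2}\Big),\qquad
m_{t+1}=\gamma m_t+\|\varphi_{t+1}\|.
\]
\end{algorithm}

Let $r_t\triangleq y_{t+1}-y_{t+1}^{\rm pred}$. The quantity to be bounded is $J_T\triangleq\frac1T\sum_t\E r_t^2$. The following standard fact, proved in Section \ref{sec4}, reduces the problem to a single model.

\begin{lemma}\label{agg}
On every sample path,
\[
\sum_tr_t^2\le-\frac1\lambda\log\sum_j\pi_{0,j}e^{-\lambda\sum_tr_{t,j}^2}\le\max_j\sum_tr_{t,j}^2 .
\]
\end{lemma}

\section{Main Results}\label{sec3}
\subsection{Generalization Lemma}
The offline phase enters the prediction theorems only through the next bound.

\begin{lemma}\label{gen}
Let Assumptions \ref{a1} and \ref{a3}--\ref{a5} hold, and let $K\ge\max_i\kappa(P_{T,i})$ and $K'\ge\kappa(P_T')$. Put
\[
N\triangleq N_1T,\qquad H\triangleq2LR_\M,\qquad a\triangleq H^2K+8\sigma_v^2 .
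\]
Then, for all $N_1,T\ge1$,
\begin{equation}\label{genbound}
\E G(\hat\alpha)\le\frac{8a}{N}\big(n\log(1+2N)+3q\big)+\frac{2H^2K'D_T}{T}+8\varepsilon^* .
\end{equation}
\end{lemma}

Under Assumption \ref{a2}, \eqref{row} allows $K=b_1T^{b_2}$ and $K'=b_1'T^{b_2'}$. This gives the rates in expectation of \cite[Lemma 3.1]{LG}, with no burn-in time. The almost sure part of that lemma follows from the same proof.

\begin{corollary}\label{as}
Let Assumptions \ref{a1}--\ref{a5} hold with fixed constants, all data being defined on one probability space. Then, as $N_1T\to\infty$,
\[
G(\hat\alpha)\le O\Big(\frac{\log(N_1T)}{N_1T^{1-b_2}}\Big)+8L^2R_\M^2b_1'\frac{D_T}{T^{1-b_2'}}+8\varepsilon^*\qquad\text{a.s.}
\]
\end{corollary}

\subsection{Theorems on the prediction ability}
Define
\begin{gather*}
\sigma_T^2\triangleq\frac1T\sum_t\E w_{t+1}^2,\qquad
\delta_T^2\triangleq\frac1T\sum_t\|\beta_{t+1}-\beta_t\|^2,\\
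\rho\triangleq1+\frac{A^2}{(1-\gamma)^2d}<2,\qquad
C_d\triangleq\rho\Big(1+\frac1d\Big)\Big(1+\frac{A^2}{d}\Big)^2 .
\end{gather*}
The first theorem is \cite[Theorem 3.9]{LG}, with its constants made explicit.

\begin{theorem}\label{main}
In the setting of Section \ref{online}, let Assumptions \ref{a1}--\ref{a6} hold and let $N_1T\ge2$. Then Algorithm \ref{alg} satisfies $J_T\le J_{\rm mis}+J_{\rm opt}+J_{\rm est}$, where
\begin{align*}
J_{\rm mis}&\triangleq\mathcal N_d\Big(L_1C\frac{D_T}{T^{1-b_2'}}+L_{0,T}\Big),\qquad
J_{\rm opt}\triangleq\mathcal N_dL_1\varepsilon^*,\\
J_{\rm est}&\triangleq\mathcal N_d\Big(L_1\frac{C\log(N_1T)}{N_1T^{1-b_2}}+B\delta_T+\delta_T^2+\frac{B^2}{T}\Big)+\Big(\sqrt{C_d}+1+\frac1d\Big)^2\sigma_T^2,
\end{align*}
and
\[
\mathcal N_d=16(1+d),\qquad C=\max\big\{L^2R_\M^2b_1',\ (3n+5)(4L^2R_\M^2+8\sigma_v^2)b_1\big\}.
\]
Moreover, the term $\delta_T^2$ may be omitted, and the coefficient of $\sigma_T^2$ may be lowered to $\rho(1+1/d)$.
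\end{theorem}

As $d\to\infty$, the lowered coefficient tends to $1$, while the original one tends to $4$.

\begin{remark}
The condition $N_1T\ge2$ loses nothing. The proof in \cite{LG} needs $N_1T$ above a threshold, and at $N_1T=1$ the logarithm vanishes and the bound can fail. To see this, take $\M=[-1,1]$, $\alpha^*=\varepsilon^*=0$, constant regressors and $\phi_t(\alpha,x)=(\alpha,M_f(1-\alpha^2))^\tau$. Let $\beta_t^0=(1,0)^\tau$, $\beta_t=(0,1)^\tau$, $w_1=0$, and let $v_{1,1}$ be a fair sign. Then $\hat\alpha=\pm1$, and we may take $A=B=1$, $L_1=M_f^2$, $L_0=0$. One model started at zero has $J_1=M_f^2$, whereas the bound equals $\mathcal N_d$ for every $M_f$.
\end{remark}

Since Lemma \ref{gen} involves only $\kappa$, the dependence exponents can be halved.

\begin{corollary}\label{half}
Every $P$ satisfies $\kappa(P)\le\sqrt8\,\|\Gamma(P)\|$. Hence, under the hypotheses of Theorem \ref{main}, its conclusion also holds with $(b_1,b_2,b_1',b_2')$ replaced by $(\sqrt{8b_1},\,b_2/2,\,\sqrt{8b_1'},\,b_2'/2)$.
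\end{corollary}

We also recover the near-optimality result \cite[Theorem 3.14]{LG}.

\begin{theorem}\label{second}
In addition to the hypotheses of Theorem \ref{main}, let $\E[w_{t+1}\mid\mathcal F_t']=0$, where $\mathcal F_t'\triangleq\sigma\{\hat\alpha,x_{0:t},w_{1:t}\}$. Suppose that $\delta_T$, $L_{0,T}$ and $L_1D_T/T^{1-b_2'}$ tend to zero as $T\to\infty$. If $\varepsilon>0$ satisfies $320L_1\varepsilon^*<\varepsilon$ and $d>8A^2W_{\max}^2/\varepsilon$, then
\[
\liminf_{T\to\infty}\sigma_T^2\le\liminf_{T\to\infty}J_T\le\limsup_{T\to\infty}J_T\le\limsup_{T\to\infty}\sigma_T^2+\varepsilon .
\]
\end{theorem}

\subsection{Further discussions}
\textbf{(i) Why is Samson's inequality unnecessary?} That inequality retains the second moments of the summands, which matters for the sharper rates under hypercontractivity in \cite{ZT}. The proof in \cite{LG} immediately bounds these second moments by first moments. Only a multiplicative lower-tail estimate such as \eqref{key} survives, and this is much easier to prove.

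\textbf{(ii) Why is localization unnecessary?} For a parameter with very small population error, the empirical error need not be comparable to it with high probability. A lower-isometry argument must therefore remove a ball around $\alpha^*$ and tune its radius. The exponential moment bound \eqref{moment} below holds for every parameter, so all parameters can be treated together.

\section{Proofs of the main theorems}\label{sec4}

\begin{proof}[Proof of Lemma \ref{agg}]
The function $z\mapsto e^{-\lambda z^2}$ is concave on $\{z:2\lambda z^2\le1\}$, and this interval contains every $r_{t,j}$ by \eqref{design}. Put $Q_t\triangleq\sum_j\pi_{0,j}\exp(-\lambda\sum_{s<t}r_{s,j}^2)$. Since $r_t=\sum_j\pi_{t,j}r_{t,j}$,
\[
e^{-\lambda r_t^2}\ge\sum_j\pi_{t,j}e^{-\lambda r_{t,j}^2}=Q_{t+1}/Q_t .
\]
Multiplying over $t$ gives the first inequality, as $Q_0=1$. The second holds because an average is at least the smallest of the values averaged.
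\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $s_t\triangleq d+m_t^2$. By induction $\|\varphi_t\|\le m_t\le A/(1-\gamma)$, so $d+\|\varphi_t\|^2\le s_t\le\rho d$. Fix $j$, and put $\tilde\beta_t\triangleq\beta_t-\hat\beta_{t,j}$ and $V_t\triangleq\|\tilde\beta_t\|^2\le4B^2$. The map $\beta\mapsto\|\beta-\hat\beta_{t+1,j}\|^2$ is $4B$-Lipschitz on $\mathcal D$, and projection does not increase the distance to $\beta_t\in\mathcal D$. Therefore
\begin{equation}\label{drift}
V_{t+1}\le\|\tilde\beta_t-\varphi_tr_{t,j}/s_t\|^2+4B\|\beta_{t+1}-\beta_t\| .
\end{equation}
For any real $\eta$ and $r=\tilde\beta_t^\tau\varphi_t+\eta$, completing the square gives
\begin{equation}\label{square}
\begin{aligned}
\|\tilde\beta_t-\varphi_tr/s_t\|^2
&\le V_t-\frac{2r(r-\eta)}{s_t}+\frac{(s_t-d)r^2}{s_t^2}\\
&=V_t-\frac{r^2}{s_t}+\frac{\eta^2}{d}-d\Big(\frac r{s_t}-\frac\eta d\Big)^2
\le V_t-\frac{r^2}{\rho d}+\frac{\eta^2}{d}.
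\end{aligned}
\end{equation}
Take $\eta=\varepsilon_t+w_{t+1}$, so that $r=r_{t,j}$, and sum \eqref{drift} over $t$. Since $\sum_t\|\beta_{t+1}-\beta_t\|\le T\delta_T$ and $\rho<2$,
\[
\frac1T\sum_tr_{t,j}^2\le\frac\rho T\sum_t(\varepsilon_t+w_{t+1})^2+8d\Big(B\delta_T+\frac{B^2}T\Big).
\]
The right side does not depend on $j$, so by Lemma \ref{agg} it also bounds $\frac1T\sum_tr_t^2$. Now use $(\varepsilon_t+w_{t+1})^2\le(1+d)\varepsilon_t^2+(1+1/d)w_{t+1}^2$, take expectations and apply \eqref{bridge}:
\begin{equation}\label{reduce}
J_T\le2(1+d)\big(L_1\E G(\hat\alpha)+L_{0,T}\big)+8d\Big(B\delta_T+\frac{B^2}T\Big)+\rho\Big(1+\frac1d\Big)\sigma_T^2 .
\end{equation}
Apply Lemma \ref{gen} with $q=1$, $K=b_1T^{b_2}\ge1$ and $K'=b_1'T^{b_2'}$. We have $a\le(H^2+8\sigma_v^2)K$, and $n\log(1+2N)+3\le(3n+5)\log N$ for $N\ge2$. Hence
\begin{equation}\label{Gfinal}
\E G(\hat\alpha)\le8\Big(\frac{C\log(N_1T)}{N_1T^{1-b_2}}+\frac{CD_T}{T^{1-b_2'}}+\varepsilon^*\Big).
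\end{equation}
Substituting into \eqref{reduce} proves the theorem, because $\rho(1+1/d)\le C_d\le(\sqrt{C_d}+1+1/d)^2$. \qed

\subsection{Proof of Theorem \ref{second}}
Since $r_t-w_{t+1}$ is $\mathcal F_t'$-measurable, $J_T\ge\sigma_T^2$. For the upper bound take $j=1$ and $z_t\triangleq\tilde\beta_t^\tau\varphi_t+\varepsilon_t$, so that $r_{t,1}=z_t+w_{t+1}$. The quantities $z_t,\tilde\beta_t,\varphi_t,s_t$ are $\mathcal F_t'$-measurable, so the term in \eqref{drift} that is linear in $w_{t+1}$ has mean zero. Applying \eqref{square} with $\eta=\varepsilon_t$ yields
\[
\E V_{t+1}\le\E V_t-\frac{\E z_t^2}{2d}+\frac{\E\varepsilon_t^2}{d}+\frac{A^2W_{\max}^2}{d^2}+4B\|\beta_{t+1}-\beta_t\| .
\]
Sum over $t$ and use \eqref{bridge} and \eqref{Gfinal} to get
\[
\limsup_{T\to\infty}\frac1T\sum_t\E z_t^2\le16L_1\varepsilon^*+\frac{2A^2W_{\max}^2}{d}<\varepsilon .
\]
Keeping only the term $j=1$ in the logarithm in Lemma \ref{agg} gives
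$J_T\le\sigma_T^2+\frac1T\sum_t\E z_t^2+\frac{1}{\lambda T}\log\frac1{\pi_{0,1}}$, and the result follows. \qed

\section{Concluding Remarks}\label{sec5}
The two-stage prediction bound comes down to two one-step inequalities: \eqref{step} below for the dependent regressors, and \eqref{square} for the LMS recursion. The first uses the dependency matrix only to bound how much the past can change the expected sum of future terms. Any other condition that bounds this quantity could replace Assumption \ref{a2}.

\appendix
\section{Proof of Generalization Lemma \ref{gen}}\label{appA}
We first prove \eqref{key}.

\begin{lemma}\label{tail}
Let $Z_0,\dots,Z_{T-1}$ have joint law $P$, let $g_t\in[0,1]$ be a function of $Z_t$, and put $S=\sum_tg_t$. Then $\E e^{-S/K}\le e^{-\E S/(2K)}$ for every $K\ge\kappa(P)$.
\end{lemma}

\begin{proof}
Write $\mu_t=\E g_t$ and $\E_t=\E[\,\cdot\mid Z_0,\dots,Z_t]$, with $\E_{-1}=\E$. For $0\le t<s$ and any $\mathcal A\in\sigma\{Z_0,\dots,Z_t\}$ of positive probability,
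\[
|\E[g_s\mid\mathcal A]-\mu_s|\le\int_0^1|P(g_s>u\mid\mathcal A)-P(g_s>u)|\,du\le\tfrac12\Gamma_{ts}^2 .
\]
As $\mathcal A$ is arbitrary, $|\E_tg_s-\mu_s|\le\frac12\Gamma_{ts}^2$ a.s. These bounds sum over $s>t$ to at most $(K-1)/2$. Hence the weights
\[
U_t\triangleq\frac{3K+1}2-\sum_{s=t+1}^{T-1}(\E_tg_s-\mu_s),\qquad-1\le t\le T-1,
\]
satisfy
\[
K+1\le U_t\le2K,\qquad U_{-1}=U_{T-1}=\frac{3K+1}{2},\qquad\E_{t-1}[U_t-g_t]=U_{t-1}-\mu_t .
\]
Since $e^{-g_t/K}\le(1+g_t/K)^{-1}=1-g_t/(K+g_t)\le1-g_t/U_t$, it follows that
\begin{equation}\label{step}
\E_{t-1}\big[U_te^{-g_t/K}\big]\le\E_{t-1}[U_t-g_t]=U_{t-1}\Big(1-\frac{\mu_t}{U_{t-1}}\Big)\le U_{t-1}e^{-\mu_t/(2K)} .
\end{equation}
Applying \eqref{step} for $t=T-1,\dots,0$ gives $\E[U_{T-1}e^{-S/K}]\le U_{-1}e^{-\E S/(2K)}$, and the two end weights cancel.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gen}]
Assumption \ref{a3} gives $\|h_t\|\le H$. We may suppose that $H>0$ and $D_T<\infty$. For deterministic $\alpha\in\M$, define
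\[
S(\alpha)\triangleq\sum_{i,t}\|h_t(\alpha,\hat x_{t,i})\|^2,\qquad
\bar S(\alpha)\triangleq\E S(\alpha),\qquad
X(\alpha)\triangleq\sum_{i,t}\langle h_t(\alpha,\hat x_{t,i}),v_{t+1,i}\rangle,
\]
and let $\Phi\triangleq\frac14\bar S-S+2X$. The total training loss at $\alpha$ minus that at $\alpha^*$ equals $S(\alpha)-2X(\alpha)$. So Assumption \ref{a5} gives
\begin{equation}\label{basic}
\bar S(\hat\alpha)\le4\Phi(\hat\alpha)+4N\varepsilon^* .
\end{equation}

\emph{Step 1: one parameter.} Fix $\alpha$. Apply Lemma \ref{tail} to each trajectory, with $g_t=\|h_t\|^2/H^2$ and with $a/H^2$ in place of $K$. Multiplying over the independent trajectories gives $\E e^{-S/a}\le e^{-\bar S/(2a)}$.

Next, $h=h_t(\alpha,\hat x_{t,i})$ is $\mathcal F_{t,i}$-measurable and $a\ge8\sigma_v^2$, so Assumption \ref{a4} gives
\[
\E\big[e^{4\langle h,v_{t+1,i}\rangle/a}\mid\mathcal F_{t,i}\big]\le e^{8\sigma_v^2\|h\|^2/a^2}\le e^{\|h\|^2/a}.
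\]
Iterating over $t$ and multiplying over $i$ gives $\E e^{(4X-S)/a}\le1$. By Cauchy--Schwarz,
\begin{equation}\label{moment}
\E e^{\Phi(\alpha)/a}\le e^{\bar S/(4a)}\big(\E e^{-S/a}\big)^{1/2}\big(\E e^{(4X-S)/a}\big)^{1/2}\le1 .
\end{equation}

\emph{Step 2: a net.} For $k\ge1$, let $\mathcal C$ be a maximal subset of $\M$ whose points are more than $2R_\M/k$ apart. The balls of radius $R_\M/k$ around these points are disjoint and lie within $2R_\M+R_\M/k$ of $\alpha^*$. Comparing volumes gives $|\mathcal C|\le(1+2k)^n$. By maximality, moving $\alpha$ to a nearest point of $\mathcal C$ changes each $h_t$ by at most $H/k$, and each $\|h_t\|^2$ by at most $2H^2/k$. Thus
\begin{equation}\label{net}
\Phi(\hat\alpha)\le\max_{\mathcal C}\Phi+\frac Yk,\qquad Y\triangleq\sum_{i,t}\Big(\frac52H^2+2H\|v_{t+1,i}\|\Big).
\end{equation}
Assumption \ref{a4} implies $\E\|v_{t+1,i}\|^2\le q\sigma_v^2$. With $2H\|v\|\le\frac12H^2+2\|v\|^2$, this gives $\E Y\le N(3H^2+2q\sigma_v^2)\le3qaN$. Take $k=N$. By Jensen's inequality and \eqref{moment},
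\begin{equation}\label{max}
\E\Phi(\hat\alpha)\le a\log\sum_{\alpha\in\mathcal C}\E e^{\Phi(\alpha)/a}+3qa\le a\big(n\log(1+2N)+3q\big).
\end{equation}

\emph{Step 3: change of measure.} Fix $\alpha$ and $i$. Let $F(x_{0:T-1})\triangleq\sum_t\|h_t(\alpha,x_t)\|^2/(H^2K')$ and $\ell\triangleq dP_{T,i}/dP_T'$. Jensen's inequality and Lemma \ref{tail}, now applied to $P_T'$, give
\[
-\int F\,dP_{T,i}-D(P_{T,i}\|P_T')=\int\log\frac{e^{-F}}{\ell}\,dP_{T,i}\le\log\int e^{-F}dP_T'\le-\frac12\int F\,dP_T' .
\]
Multiplying by $-2H^2K'/T$ and averaging over $i$, we obtain
\begin{equation}\label{shift}
G(\alpha)\le\frac{2\bar S(\alpha)}N+\frac{2H^2K'D_T}T .
\end{equation}
This inequality between deterministic functions holds on all of $\M$, and so at $\hat\alpha$. Together with \eqref{basic} and \eqref{max}, it gives \eqref{genbound}.
\end{proof}

\section{Proofs of Corollaries \ref{as} and \ref{half}}\label{appB}
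\subsection{Proof of Corollary \ref{as}}
Let $K=b_1T^{b_2}$ and $K'=b_1'T^{b_2'}$, and take $k=N^3$ in \eqref{net}. By Markov's inequality and \eqref{moment},
\[
P\Big(\max_{\mathcal C}\Phi>a\log(N^2|\mathcal C|)\Big)\le N^{-2},\qquad P(Y/k>a)\le3qN^{-2}.
\]
Since $\sum_{N_1,T}(N_1T)^{-2}<\infty$, the Borel--Cantelli lemma shows that almost surely
$\Phi(\hat\alpha)\le a\big(n\log(1+2N^3)+2\log N+1\big)$ for all but finitely many pairs $(N_1,T)$. Now apply \eqref{basic} and \eqref{shift}. \qed

\subsection{Proof of Corollary \ref{half}}
Fix $t$ and let $u_s=\Gamma_{ts}\in[0,\sqrt2]$. Enlarging the past can only increase the supremum in Definition \ref{dep}, so $u_s\le\Gamma_{ls}$ for $t\le l<s$. Therefore
\[
\|u\|^4=\sum_su_s^4+2\sum_{t\le l<s}u_l^2u_s^2
\le2\sum_su_s^2+\sqrt8\sum_{t\le l<s}u_l\Gamma_{ls}u_s
\le\sqrt8\,u^\tau\Gamma u\le\sqrt8\,\|\Gamma\|\,\|u\|^2 .
\]
Hence $\kappa(P)\le\sqrt8\,\|\Gamma(P)\|$. In the derivation of \eqref{Gfinal} we may thus take $K=\sqrt{8b_1}\,T^{b_2/2}$ and $K'=\sqrt{8b_1'}\,T^{b_2'/2}$. \qed

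\end{document}
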